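# Conjugate Pairing and the Approximability of Complex Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be a complex multilinear form of fixed degree $d$ with $N$ coefficients, to be maximized over Euclidean spheres. Let $\gamma(L)^2$ be the maximum of $L\otimes\overline L$. We prove that for every $\epsilon>0$, a constant level of the sum of squares hierarchy bounds the maximum of $L$ by $O(N^\epsilon)\gamma(L)$. Hence $\gamma(L)$ can be estimated within a factor $O(N^\epsilon)$ in polynomial time. So can the maximum of $L$, whenever pairing with the conjugate brings no gain. It also follows that the geometric measure of entanglement of a state with a fixed number of parties can be estimated within a factor $2$, up to an additive error $\epsilon\log N+O(1)$. For arbitrary multilinear forms and homogeneous polynomials on the sphere, the factor is $O(n^{(d-2)/4+\epsilon})$, in place of the known exponent $(d-2)/2$. For dense multilinear forms over roots of unity, it is $O(n^{(d-1)/4+\epsilon})$. These results concern optimal values. Feasible solutions are constructed only for a bounded tensor power of $L\otimes\overline L$.

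**Keywords:** polynomial optimization, complex tensor, sum of squares, tensor power, quantum entanglement.

**Mathematics Subject Classification:** 90C59, 90C26, 90C22, 15A69, 81P40.

## 1 Introduction

Maximizing a form of degree $d\ge3$ over spheres is NP-hard, and its approximation theory has long been governed by one exponent. He et al. [10] obtained the factor $n^{(d-2)/2}$ for real forms in dimension $n$. Jiang et al. [14], motivated by radar design and quantum entanglement, obtained the same order for complex forms over the sphere, the unit circle and the roots of unity. So [17] and Fu et al. [7] gained logarithmic factors. Level $\ell$ of the sum of squares hierarchy [15, 16] is known to achieve $O((n/\ell)^{(d-2)/2})$; see [5, 13].

Smaller exponents are known for special objectives. Bhattiprolu et al. [5] reached $(d-2)/4$ for nonnegative coefficients, and Hopkins and Tiegel [12] reached it for sums of even powers of linear forms. Random tensors, on the other hand, give polynomial gaps at every constant level [11]. These results do not say which property of an individual form makes it hard to approximate.

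We identify such a property. The maximum of $L\otimes\overline L$ can be much larger than the square of the maximum of $L$, a phenomenon exploited by Hayden and Winter [9]. A recent preprint [6] shows that taking further copies of this pair brings no further gain. That result gives no algorithm, since the paired problem is again a multilinear optimization problem of degree $d$.

Our main theorem states that, up to an arbitrarily small power of the input size, *the gap of a constant-level sum of squares relaxation is at most the gain from conjugate pairing, on every instance*. This has three kinds of consequences.

- The paired problem can be estimated within $N^\epsilon$. For real tensors, so can the asymptotic value per copy of $L^{\otimes t}$.
- Writing the maximum of a normalized form as $N^{-c}$, the exponent $c$ can be estimated within a factor $2$, up to an arbitrarily small additive error. The same holds for the best separable state problem [8, 3]. In particular, value $1$ can be distinguished from value at most $N^{-c}$ in polynomial time, for every fixed $c>0$. Worst-case factors with a fixed exponent give no information when $c$ is small.
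- The exponents of [14] for the spherical models are halved. For the two special classes above they become arbitrarily small.

The proof repeatedly replaces one variable by its best response and restricts it to a subspace of a tensor power. A density exponent is raised slowly from $0$ to $1/2$, at which point a Frobenius norm bound applies. The use of density exponents is in the spirit of the log-density method of Bhaskara et al. [4].

Three limitations should be stated. Unlike the algorithms of [14], ours estimate the optimal value and do not return a point of the original model. For roots of unity we treat only dense tensors. Finally, the required level is a very large constant.

## 2 Models, notations, and organization

A nonzero tensor $\mathcal F\in\mathbb C^{n_1\times\cdots\times n_d}$ with $d\ge2$ defines the multilinear form
$$L(x^1,\dots,x^d)=\sum_{i_1,\dots,i_d}\mathcal F_{i_1\cdots i_d}\,x^1_{i_1}\cdots x^d_{i_d}.$$
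We put $N=n_1\cdots n_d$. We write $\|L\|_F$ for the Frobenius norm of $\mathcal F$, and $\overline L$ for the form with conjugated coefficients. Let $\mathbf S^n$ be the complex unit sphere, $\mathbf\Omega_m$ the $m$-th roots of unity ($m\ge3$), and $\mathbf\Omega_\infty$ the unit circle. As in [14], we consider
$$(L_S)\ \ \max_{x^k\in\mathbf S^{n_k}}\operatorname{Re}L(x^1,\dots,x^d),\qquad (L_m)\ \ \max_{x^k\in\mathbf\Omega_m^{n_k}}\operatorname{Re}L(x^1,\dots,x^d).$$
The models $(H_S)$ and $(H_m)$ maximize $\operatorname{Re}H(x)$ over $\mathbf S^n$ and $\mathbf\Omega_m^n$, where $H(x)=L(x,\dots,x)$ and $\mathcal F$ is super-symmetric. The model $(C_S)$ maximizes a real-valued conjugate form $C(\overline x,x)=L(\overline x,\dots,\overline x,x,\dots,x)$ of degree $2d$ over $\mathbf S^n$, where $\mathcal F$ is conjugate partial-symmetric. The optimal value of a model $(P)$ is $v(P)$, and we abbreviate $v(L_S)$ to $v(L)$.

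Tensor products of forms are taken variable by variable. Thus $L^{\otimes t}$ is again $d$-linear, and its $k$-th variable lies in $(\mathbb C^{n_k})^{\otimes t}$. The variables of $L\otimes\overline L$ are matrices, normed by the Frobenius norm. If $X_k=\sum_i\mu^k_i u^k_i(u^k_i)^{\mathrm H}$, then
$$(L\otimes\overline L)(X_1,\dots,X_d)=\sum_{i_1,\dots,i_d}\mu^1_{i_1}\cdots\mu^d_{i_d}\,|L(u^1_{i_1},\dots,u^d_{i_d})|^2.\tag{1}$$

**Definition 2.1** *(1) The paired value of $L$ is $\gamma(L):=v(L\otimes\overline L)^{1/2}$.*

*(2) A quantity $w\ge0$ admits a polynomial-time estimate with factor $\alpha$ if a deterministic polynomial-time algorithm computes a number in $[w,\alpha w]$.*

Clearly $\gamma(L)\ge v(L)$. The multiplicativity in the next lemma is due to [6]. We include a proof in the appendix for completeness.

**Lemma 2.2** *The value $v(L\otimes\overline L)$ is attained at positive semidefinite matrices, and $v((L\otimes\overline L)^{\otimes t})=\gamma(L)^{2t}$ for all $t\ge1$.*

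For nonzero subspaces $V_k\subseteq(\mathbb C^{n_k})^{\otimes t}$, let $L^{\otimes t}|_V$ be the restriction to $V_1\times\cdots\times V_d$, and let $P_{V_k}$ be the orthogonal projectors. Apply (1) to $L^{\otimes t}$ with $X_k=P_{V_k}/\sqrt{\dim V_k}$. Lemma 2.2 gives
$$\frac{\|L^{\otimes t}|_V\|_F}{\prod_k(\dim V_k)^{1/4}}\le\gamma(L)^t.\tag{2}$$

A *pseudo-expectation of level* $\ell\ge d$ is a linear functional $\tilde{\mathsf E}$ on the polynomials of degree at most $2\ell$ in $x^1,\dots,x^d$ and their conjugates. It commutes with conjugation and, whenever the degrees permit, satisfies
$$\tilde{\mathsf E}\,1=1,\qquad\tilde{\mathsf E}\,|p|^2\ge0,\qquad\tilde{\mathsf E}\,[(\|x^k\|^2-1)p]=0.$$
The sum of squares relaxation is $v_\ell(L):=\max_{\tilde{\mathsf E}}\operatorname{Re}\tilde{\mathsf E}\,L(x^1,\dots,x^d)$. For fixed $\ell$ this is a semidefinite program of polynomial size, which can be solved to any prescribed accuracy in polynomial time. It satisfies $v(L)\le v_\ell(L)\le\|L\|_F$.

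**Lemma 2.3** *Let $y,z$ be vectors of polynomials, $p_i$ polynomials, $A$ a constant matrix, and $D\ge2$ a power of two. Whenever the degrees permit,*
$$|\tilde{\mathsf E}\,z^{\mathrm H}y|^2\le\tilde{\mathsf E}\|y\|^2\;\tilde{\mathsf E}\|z\|^2,\qquad \tilde{\mathsf E}\|Ay\|^2\le\|A\|^2\,\tilde{\mathsf E}\|y\|^2,\qquad\Big|\tilde{\mathsf E}\prod_{i=1}^Dp_i\Big|\le\prod_{i=1}^D\big(\tilde{\mathsf E}|p_i|^D\big)^{1/D}.$$
*The same holds for the product functional $\tilde{\mathsf E}\otimes\tilde{\mathsf E}$ on two copies of the variables.*

Throughout, $d$ and $\epsilon\in(0,1)$ are fixed, and constants in $O(\cdot)$ may depend on both. Section 3 proves the main theorem. Section 4 treats spherical constraints, and Section 5 treats roots of unity and the unit circle. Table 1 lists the worst-case factors.

**Table 1:** Organization of the paper and the estimation factors, for $n_1=\cdots=n_d=n$ and up to constants

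| Section | Model | Theorem | Factor | Factor from [14] |
|---|---|---|---|---|
| 4.1 | paired value $\gamma(L)$ | 4.1 | $n^\epsilon$ | $n^{(d-2)/2}$ |
| 4.2, 4.3 | $(L_S)$, $(H_S)$ | 4.3, 4.5 | $n^{(d-2)/4+\epsilon}$ | $n^{(d-2)/2}$ |
| 4.2, 4.3 | the same, $\mathcal F\ge0$ | 4.3, 4.5 | $n^\epsilon$ | $n^{(d-2)/2}$ |
| 4.3 | $(C_S)$, $C$ nonnegative | 4.5 | $n^{(d-1)/2+\epsilon}$ | $n^{d-1}$ |
| 4.3 | $(C_S)$, $C$ a sum of powers | 4.5 | $n^\epsilon$ | $n^{d-1}$ |
| 5 | $(L_m)$, $(L_\infty)$, $\mathcal F$ dense | 5.3 | $n^{(d-1)/4+\epsilon}$ | $n^{(d-2)/2}$ |

## 3 Multilinear form and its conjugate pair

**Theorem 3.1** *There are constants $\ell,t_0,C$, depending only on $d$ and $\epsilon$, such that every $d$-linear form $L$ satisfies*
$$v(L)\le v_\ell(L)\le CN^\epsilon\,\gamma(L).\tag{3}$$
*More precisely, from an optimal pseudo-expectation, a bounded number of eigenvalue decompositions of polynomial size produce $t\le t_0$ and subspaces $V_k\subseteq(\mathbb C^{n_k})^{\otimes t}$ with*
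$$\frac{\|L^{\otimes t}|_V\|_F}{\prod_k(\dim V_k)^{1/4}}\ge\left(\frac{v_\ell(L)}{CN^\epsilon}\right)^t.\tag{4}$$

By (2), it suffices to prove (4). Let $D$ be the least power of two with $D\ge d$, and set
$$q=\lceil1/\epsilon\rceil,\qquad\eta=\frac1{2q},\qquad\delta=\frac{\epsilon}{8dq},\qquad Q=\Big\lceil\frac{2d+4}{\delta}\Big\rceil.$$
Choose $N_0\ge2$ such that $M^\delta\ge2Q$ and $M^{2\delta}\ge1+D\ln M$ for all $M\ge N_0$.

If $N<N_0$, then (4) holds with $t=1$, $V_k=\mathbb C^{n_k}$ and $C=N_0^{1/4}$. We therefore assume $N\ge N_0$ and fix an optimal $\tilde{\mathsf E}$. Every polynomial below has degree bounded in terms of $d$ and $\epsilon$. The level $\ell$ is chosen in Section 3.3 to accommodate them all.

### 3.1 Spread vectors and configurations

Let $y$ be a polynomial vector with values in a subspace $V$, and let $S$ be a power of two. We call $y$ *$(\theta,S)$-spread* if
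$$\tilde{\mathsf E}\,\|P_W\,y^{\otimes s}\|^2\le(\dim W)^\theta$$
for every power of two $s\le S$, including $s=1$, and every nonzero subspace $W\subseteq V^{\otimes s}$.

Each original variable $x^k$ is $(0,S)$-spread. If $y$ is $(\theta,S)$-spread and $u\le S$ is a power of two, then $y^{\otimes u}$ is $(\theta,S/u)$-spread.

A *configuration* consists of an integer $t\ge1$, subspaces $V_k\subseteq(\mathbb C^{n_k})^{\otimes t}$, and polynomial vectors $y^k$ with values in $V_k$, such that $\tilde{\mathsf E}\,L^{\otimes t}(y^1,\dots,y^d)\ne0$. With $M=N^t$ and $K=L^{\otimes t}|_V$, its *exponents* are
$$a=\log_M|\tilde{\mathsf E}\,K(y^1,\dots,y^d)|,\qquad f=\log_M\|K\|_F,\qquad r_k=\log_M\dim V_k.$$
Note that $r_k\ge0$ and $\sum_kr_k\le1$.

**Lemma 3.2** *(1) If every $y^k$ is $(\frac12,Ds)$-spread, where $s$ is a power of two, then for every $I\subseteq\{1,\dots,d\}$,*
$$\tilde{\mathsf E}\prod_{k\in I}\|y^k\|^{2s}\le\prod_{k\in I}(\dim V_k)^{s/2}.$$
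*(2) If every $y^k$ is $(\frac12,D)$-spread, then $a\le f+\delta$.*

*Proof.* (1) Taking $W=V_k^{\otimes Ds}$ gives $\tilde{\mathsf E}\|y^k\|^{2Ds}\le(\dim V_k)^{Ds/2}$. Now apply the last inequality of Lemma 2.3, padding the product with factors equal to $1$.

(2) Let $w^k=(y^k)^{\otimes D/2}$ and $\sigma_k=\tilde{\mathsf E}\,w^k(w^k)^{\mathrm H}\succeq0$. The $i$ largest eigenvalues of $\sigma_k$ sum to at most $\sqrt i$, so the $i$-th is at most $1/\sqrt i$. Hence $\|\sigma_k\|_F^2\le1+D\ln M\le M^{2\delta}$.

Write $\hat y^k$ for $y^k$ in a second copy of the variables. Then $(\tilde{\mathsf E}\otimes\tilde{\mathsf E})|(\hat y^k)^{\mathrm H}y^k|^D=\|\sigma_k\|_F^2$. By Lemma 2.3 and $d\le D$,
$$\|\tilde{\mathsf E}\,y^1\otimes\cdots\otimes y^d\|^2=(\tilde{\mathsf E}\otimes\tilde{\mathsf E})\prod_{k=1}^d(\hat y^k)^{\mathrm H}y^k\le\prod_{k=1}^d\|\sigma_k\|_F^{2/D}\le M^{2\delta}.$$
Finally, $M^a\le\|K\|_F\,\|\tilde{\mathsf E}\,y^1\otimes\cdots\otimes y^d\|$. □

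### 3.2 Refining one variable

The following routine raises the spread exponent of one variable from $\theta$ to $\theta+\eta$. The larger exponent allows a larger objective value, and the gain is measured in Lemma 3.4.

**RR (Refinement Routine) 3.3**

- *Input:* a configuration, an index $j$, a power of two $S\ge2$, and $\theta\ge0$ with $\theta':=\theta+\eta\le\frac12$.
- Put $z=\bigotimes_{k\ne j}y^k$. Let $A$ be the unfolding of $K$ in its $j$-th variable, so that $K(y^1,\dots,w,\dots,y^d)=z^{\mathrm T}Aw$ for $w\in V_j$.
- For $1\le i\le Q$, let $U_i\subseteq V_j$ be the spectral subspace of $A^{\mathrm H}A$ for the interval $(M^{2f-i\delta},M^{2f-(i-1)\delta}]$. Let $U$ be one of these that maximizes $|\tilde{\mathsf E}\,z^{\mathrm T}AP_{U}y^j|$. Put $\xi=P_UA^{\mathrm H}\overline z$.
- For powers of two $s\le S^Q$, compute
$$h(s)=\frac1s\log_M\ \max_{0\ne W\subseteq U^{\otimes s}}\frac{\tilde{\mathsf E}\,\|P_W\,\xi^{\otimes s}\|^2}{(\dim W)^{\theta'}}.$$
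- Choose $u\in\{1,S,\dots,S^{Q-1}\}$ with $h(uS)\le h(u)+\delta$, and a subspace $W$ attaining $h(u)$.
- *Output:* $t'=ut$; $V'_k=V_k^{\otimes u}$ and $y'^k=(y^k)^{\otimes u}$ for $k\ne j$; and
$$V'_j=W,\qquad y'^j=M^{-u(h(u)+\delta)/2}\,P_W\,\xi^{\otimes u}.$$

The maximum defining $h(s)$ is attained on a span of leading eigenvectors of $\tilde{\mathsf E}\,\xi^{\otimes s}(\xi^{\otimes s})^{\mathrm H}$.

**Lemma 3.4** *Suppose that $f-a\le d$, and that each $y^k$ is $(\theta_k,DS^Q)$-spread, with $\theta_k\le\frac12$ and $\theta_j=\theta$. Then RR 3.3 is well defined and returns a configuration. In it, $y'^j$ is $(\theta',S)$-spread, and $y'^k$ is $(\theta_k,S)$-spread for $k\ne j$. Its exponents satisfy $r'_k=r_k$ for $k\ne j$, and*
$$a'-2\theta f'\ \ge\ a-2\theta f+\eta\,r'_j-\frac\eta2\,r_j-2\delta,\tag{5}$$
$$f'-a'\ \le\ f-a+\frac\eta2+2\delta.\tag{6}$$

*Proof.* We first examine $U$. Since $\operatorname{tr}A^{\mathrm H}A=M^{2f}$, the eigenvalues of $A^{\mathrm H}A$ on the orthogonal complement $U_0$ of $U_1\oplus\cdots\oplus U_Q$ in $V_j$ are at most $M^{2f-Q\delta}\le M^{2a-4}$. By Lemmas 2.3 and 3.2(1),
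$$|\tilde{\mathsf E}\,z^{\mathrm T}AP_{U_0}y^j|^2\le M^{2a-4}\;\tilde{\mathsf E}\|y^j\|^2\;\tilde{\mathsf E}\|z\|^2\le M^{2a-7/2}\le\tfrac14M^{2a}.$$
The contributions of $U_0,\dots,U_Q$ add up to a number of modulus $M^a$. Hence
$$|\tilde{\mathsf E}\,\xi^{\mathrm H}P_Uy^j|=|\tilde{\mathsf E}\,z^{\mathrm T}AP_Uy^j|\ge\frac{M^a}{2Q}\ge M^{a-\delta}.$$
Put $b=\log_M\dim U\le r_j$. As $y^j$ is spread, $\tilde{\mathsf E}\|P_Uy^j\|^2\le M^{\theta b}$. The Cauchy–Schwarz inequality then gives $\tilde{\mathsf E}\|\xi\|^2\ge M^{2a-2\delta-\theta b}$. Taking $W=U$ in the definition of $h(1)$, we obtain
$$h(1)\ge2a-2\delta-(\theta+\theta')b\ge2a-3.\tag{7}$$

Next we show that $u$ exists. For every $W$,
$$\tilde{\mathsf E}\|P_{W\otimes W}\,\xi^{\otimes2s}\|^2=\tilde{\mathsf E}\|P_W\xi^{\otimes s}\|^4\ge\big(\tilde{\mathsf E}\|P_W\xi^{\otimes s}\|^2\big)^2,$$
so $h(2s)\ge h(s)$. Also $\|A\|\le M^f$, so Lemmas 2.3 and 3.2(1) give $h(s)\le2f+\frac12$ for $s\le S^Q$. Together with (7), this shows $h(S^Q)-h(1)\le2d+4\le Q\delta$. One of the $Q$ increments $h(S^{i+1})-h(S^i)$ is therefore at most $\delta$.

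We now check spreadness. For a power of two $s\le S$ and $W'\subseteq W^{\otimes s}$,
$$\tilde{\mathsf E}\|P_{W'}(y'^j)^{\otimes s}\|^2=M^{-us(h(u)+\delta)}\,\tilde{\mathsf E}\|P_{W'}\xi^{\otimes us}\|^2\le M^{us(h(us)-h(u)-\delta)}(\dim W')^{\theta'}\le(\dim W')^{\theta'}.$$
For $k\ne j$ the claim follows from $uS\le S^Q$.

It remains to compute the new exponents, which are logarithms to the base $M^u$. We have
$$L^{\otimes ut}(y'^1,\dots,y'^d)=(\xi^{\otimes u})^{\mathrm H}y'^j=M^{-u(h(u)+\delta)/2}\,\|P_W\xi^{\otimes u}\|^2.$$
By the choice of $W$, the monotonicity of $h$, and (7),
$$a'=\frac{h(u)-\delta}2+\theta'r'_j\ \ge\ a-\frac32\delta-\Big(\theta+\frac\eta2\Big)b+(\theta+\eta)r'_j.\tag{8}$$
The eigenvalues of $A^{\mathrm H}A$ on $U$ differ by a factor of at most $M^\delta$ and sum to at most $M^{2f}$. Each is thus at most $M^{2f+\delta-b}$. The new form has squared Frobenius norm $\operatorname{tr}\big((A^{\mathrm H}A)^{\otimes u}P_W\big)$, and $W\subseteq U^{\otimes u}$. Consequently
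$$2f'\le2f+\delta-b+r'_j,\qquad f'\le f.\tag{9}$$
Subtract $\theta$ times the first inequality of (9) from (8). Since $\theta\le\frac12$ and $b\le r_j$, this gives (5). Finally, write $f'-a'=(1-2\theta)f'-(a'-2\theta f')$. Then (5), $f'\le f$ and $r_j\le1$ give (6). □

### 3.3 Proof of Theorem 3.1

Start from $t=1$, $V_k=\mathbb C^{n_k}$ and $y^k=x^k$. Here $a=\log_Nv_\ell(L)$. Since $v_\ell(L)\ge\max|\mathcal F_{i_1\cdots i_d}|\ge\|L\|_F/\sqrt N$, we have $f-a\le\frac12$.

Perform $q$ sweeps, numbered $i=0,\dots,q-1$. Sweep $i$ applies RR 3.3 with $\theta=i\eta$ to $j=1,\dots,d$ in turn. Define $S_{dq}=D$ and $S_{p-1}=DS_p^{\,Q}$, and use $S=S_p$ in the $p$-th call.

The spreadness hypothesis of Lemma 3.4 then holds at every call, by induction. So does the other hypothesis, because (6) gives
$$f-a\le\frac12+dq\Big(\frac\eta2+2\delta\Big)\le\frac{d+3}4\le d$$
throughout. One call multiplies $t$ by at most $S_0$, and the largest degree of the $y^k$ by at most $dS_0$. Thus $t$, and the degree of every polynomial used, are bounded in terms of $d$ and $\epsilon$. These bounds determine $t_0$ and $\ell$.

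Let $a_i$, $f_i$ and $\rho_i=\sum_kr_k$ be the exponents after $i$ sweeps, and put
$$\Phi_i=a_i-2i\eta f_i,\qquad g_i=f_i-\frac{\rho_i}4.$$
Summing (5) over sweep $i$ gives
$$a_{i+1}-2i\eta f_{i+1}\ge\Phi_i+\eta\rho_{i+1}-\frac\eta2\rho_i-2d\delta.$$
Subtracting $2\eta f_{i+1}=2\eta g_{i+1}+\frac\eta2\rho_{i+1}$, we get
$$\Phi_{i+1}\ge\Phi_i-2\eta\,g_{i+1}-\frac\eta2(\rho_i-\rho_{i+1})-2d\delta.\tag{10}$$
The terms $\rho_i-\rho_{i+1}$ telescope to at most $1$.

After the last sweep every $y^k$ is $(\frac12,D)$-spread. Hence $\Phi_q=a_q-f_q\le\delta$ by Lemma 3.2(2). Summing (10), with $\Phi_0=\log_Nv_\ell(L)$ and $2\eta=1/q$, yields
$$\frac1q\sum_{i=1}^qg_i\ \ge\ \log_Nv_\ell(L)-\frac\eta2-(2dq+1)\delta\ \ge\ \log_Nv_\ell(L)-\epsilon.$$
The configuration with the largest $g_i$ therefore satisfies (4). □

## 4 Optimization with spherical constraints

### 4.1 The paired model

**Theorem 4.1** *The paired value $\gamma(L)$ admits a polynomial-time estimate with factor $O(N^\epsilon)$. If $\mathcal F$ is real, the same holds for $\lim_{t\to\infty}v(L^{\otimes t})^{1/t}$.*

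*Proof.* Let $\Lambda=L\otimes\overline L$, which has $N^2$ coefficients. The form $\overline\Lambda$ is obtained from $\Lambda$ by exchanging the two factors in each variable. Hence Lemma 2.2 gives $\gamma(\Lambda)=v(\Lambda)=\gamma(L)^2$. Applying (3) to $\Lambda$,
$$\gamma(L)\le v_\ell(\Lambda)^{1/2}\le\sqrt C\,N^\epsilon\gamma(L).$$
The limit exists because $v(L^{\otimes t})$ is supermultiplicative in $t$. For real $\mathcal F$ it equals $\gamma(L)$, by Lemma 2.2. □

### 4.2 Multilinear form

For the single-copy model it remains to compare $\gamma(L)$ with $v(L)$. The following elementary bounds are proved in the appendix. Weak multiplicativity bounds of the second type appear in [6].

**Lemma 4.2** *Let $\phi(L)\le\|L\|_F$ be the largest singular value of the $n_1\times(n_2\cdots n_d)$ unfolding of $\mathcal F$.*

*(1) $\gamma(L)\le(n_1\cdots n_{d-2})^{1/4}\,v(L)$.*

*(2) $\gamma(L)^2\le\phi(L)\,v(L)$.*

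*(3) If $\mathcal F$ is entrywise nonnegative, then $\gamma(L)=v(L)$.*

*(4) If $L$ is the $2d$-linear form associated with $C(\overline x,x)=\sum_i|a_i^{\mathrm H}x|^{2d}$, then $\gamma(L)=v(L)=v(C_S)$.*

Combining the first three parts with (3) gives the main result on $(L_S)$.

**Theorem 4.3** *The value $v(L)$ admits a polynomial-time estimate with factor*
$$O(N^\epsilon)\cdot\min\Big\{(n_1\cdots n_{d-2})^{1/4},\ \big(\phi(L)/v(L)\big)^{1/2}\Big\}.$$
*For entrywise nonnegative $\mathcal F$, the factor is $O(N^\epsilon)$.*

When $\|L\|_F=1$, the tensor $\mathcal F$ is a pure state with geometric measure of entanglement $G=-2\log v(L)$. The second bound then reads
$$\frac G2-2\epsilon\log N-O(1)\ \le\ -2\log v_\ell(L)\ \le\ G.$$
The same argument applies to the best separable state problem.

**Theorem 4.4** *Let $0\preceq B\preceq I$ act on $\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_d}$, and let $w$ be the maximum of $x^{\mathrm H}Bx$ over unit vectors $x=x^1\otimes\cdots\otimes x^d$. A number in $[w,\ O(N^\epsilon)\sqrt w\,]$ can be computed in polynomial time.*

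*Proof.* Assume $B\ne0$, and consider $L(x^0,x^1,\dots,x^d)=(x^0)^{\mathrm T}B^{1/2}(x^1\otimes\cdots\otimes x^d)$. It has $N^2$ coefficients, $v(L)^2=w$, and $\phi(L)\le1$. Use (3) with $\epsilon/4$, together with Lemma 4.2(2). This gives $w\le v_\ell(L)^2\le O(N^\epsilon)\sqrt w$. □

### 4.3 Homogeneous polynomial and conjugate form

**Theorem 4.5** *The following values admit polynomial-time estimates.*

*(1) $v(H_S)$, with factor $O(n^{(d-2)/4+\epsilon})$. If $H$ has nonnegative coefficients, the factor is $O(n^\epsilon)$.*

*(2) $\max_{x\in\mathbf S^n}|C(\overline x,x)|$, with factor $O(n^{(d-1)/2+\epsilon})$. This value is $v(C_S)$ if $C$ is nonnegative.*

*(3) $v(C_S)$ for $C(\overline x,x)=\sum_i|a_i^{\mathrm H}x|^{2d}$, with factor $O(n^\epsilon)$.*

*Proof.* We rescale $\epsilon$ as needed. By Banach's theorem [1], $v(H_S)=v(L)$, so (1) follows from Theorem 4.3. The polarization identity [14, Lemma 5.1] gives
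$$(d!)^2(2d)^{-2d}\,v(L)\le\max_{x\in\mathbf S^n}|C(\overline x,x)|\le v(L),$$
so (2) follows from Theorem 4.3 in degree $2d$. Part (3) follows from Theorem 3.1 and Lemma 4.2(4). □

Part (3) includes the $2\to4$ norm of a matrix. Under the Exponential Time Hypothesis, this norm has no polynomial-time estimate with a constant factor [2]. Under the same hypothesis, $N^\epsilon$ therefore cannot be replaced by a constant in Theorem 3.1 or Theorem 4.1 for forms of degree four.

## 5 Optimization over roots of unity and the unit circle

A vector in $\mathbf\Omega_m^n$ has norm $\sqrt n$, and the convex hull of $\mathbf\Omega_m$ contains the disc of radius $\frac12$. Hence
$$2^{-d}\,v(L_\infty)\le v(L_m)\le v(L_\infty)\le\sqrt N\,v(L).\tag{11}$$
For bounded coefficients, $v(L_\infty)$ also controls the paired value. The proof is in the appendix.

**Lemma 5.1** *If all entries of $\mathcal F$ have modulus at most $1$, then $\gamma(L)^2\le O(\log^{4d}(2N))\,v(L_\infty)$.*

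Combining this lemma with (11), and with (3) for $\epsilon/2$, gives the following.

**Theorem 5.2** *Let $m\in\{3,4,\dots,\infty\}$, and suppose that all entries of $\mathcal F$ have modulus at most $1$. Put $\beta=v(L_m)/N$. For some $\ell$ depending only on $d$ and $\epsilon$,*
$$\beta\le\frac{v_\ell(L)}{\sqrt N}\le O(N^\epsilon)\sqrt\beta.$$

Fix $c>0$, and call $\mathcal F$ *dense* if $\|L\|_F^2\ge cN\max|\mathcal F_{i_1\cdots i_d}|^2$. For example, every tensor with unimodular entries is dense with $c=1$.

**Theorem 5.3** *For dense $\mathcal F$ and $m\in\{3,4,\dots,\infty\}$, the value $v(L_m)$ admits a polynomial-time estimate with factor $O\big(c^{-1/2}N^\epsilon(n_1\cdots n_{d-1})^{1/4}\big)$. If $\mathcal F$ is also super-symmetric, the same holds for $v(H_\infty)$, and for $v(H_m)$ when $H$ is square-free.*

*Proof.* Scale so that the largest entry has modulus $1$. Let $s_i\le\sqrt{N/n_d}$ be the Frobenius norm of the slice $i_d=i$. Choose $x^1,\dots,x^{d-1}$ with independent uniform unimodular entries, and put $Z_i=L(x^1,\dots,x^{d-1},e_i)$.

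We have $\mathsf E|Z_i|^2=s_i^2$. Khintchine's inequality in each variable gives $\mathsf E|Z_i|^4\le2^{d-1}s_i^4$, so $\mathsf E|Z_i|\ge2^{-(d-1)/2}s_i$. Optimizing $x^d$,
$$v(L_\infty)\ge\sum_i\mathsf E|Z_i|\ge2^{-(d-1)/2}\frac{\sum_is_i^2}{\sqrt{N/n_d}}\ge2^{-(d-1)/2}\,c\sqrt{Nn_d}.$$
By (11), $\beta^{-1/2}=O(c^{-1/2}(N/n_d)^{1/4})$, and Theorem 5.2 gives the first claim.

By homogeneity and the maximum principle, $v(H_\infty)$ is the maximum of $|H|$ on the polydisc. Polarization [14, Lemma 4.1] therefore gives $d!d^{-d}v(L_\infty)\le v(H_\infty)\le v(L_\infty)$. If $H$ is square-free, then $\operatorname{Re}H$ is affine in each coordinate. Its maximum over $\operatorname{conv}(\mathbf\Omega_m)^n$ is then attained in $\mathbf\Omega_m^n$, so $2^{-d}v(H_\infty)\le v(H_m)\le v(H_\infty)$. □

For equal dimensions, this improves the exponent $(d-2)/2$ when $d\ge4$. Our argument does not give the same exponent for sparse tensors.

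## A Proofs of the lemmas

**Proof of Lemma 2.2.** Write $|X|=(X^{\mathrm H}X)^{1/2}$ and $X=U|X|$ with $U$ unitary. For $P\succeq0$, apply the Cauchy–Schwarz inequality to $|X|^{1/2}P^{1/2}$ and $|X|^{1/2}U^{\mathrm H}P^{1/2}$. This gives
$$|\operatorname{tr}PX|^2\le\operatorname{tr}(P|X|)\,\operatorname{tr}(P|X^{\mathrm H}|).\tag{12}$$
If $P\succ0$, $\operatorname{tr}PX>0$ and equality holds, then $X$ is a scalar multiple of $|X|$, and hence $X\succeq0$.

Let $\Lambda=L\otimes\overline L$. Then $\Lambda(X_1,\dots,X_d)=\operatorname{tr}(R\,(X_1\otimes\cdots\otimes X_d))$ for a rank-one matrix $R\succeq0$. The first claim follows from (12).

Now let $t\ge2$. Let $E_k$ be the space of complex $n_k\times n_k$ matrices, with an orthonormal basis $\{e_\alpha\}$ of Hermitian matrices. We use several isometric *views* of $X\in E_k^{\otimes t}$ as a square matrix.

- The standard view regards $X$ as an operator on $(\mathbb C^{n_k})^{\otimes t}$.
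- For a pair of positions, say the first two, write $X=\sum_{\alpha,\beta}e_\alpha\otimes e_\beta\otimes X_{\alpha\beta}$. The corresponding view is the block matrix $[X_{\alpha\beta}]$.

In every view, $\Lambda^{\otimes t}$ has the form $\operatorname{tr}(P\,(X_1\otimes\cdots\otimes X_d))$ with $P\succeq0$. In the standard view, $P=R^{\otimes t}$. In a pair view, $P=\lambda\lambda^{\mathrm T}\otimes R^{\otimes(t-2)}$, where $\lambda$ is the real vector of values $\Lambda(e_{\alpha_1},\dots,e_{\alpha_d})$. Suppose $(X_k)$ maximizes $|\Lambda^{\otimes t}|$ over unit vectors. By (12), so do $(|X_k|)$ and $(|X_k^{\mathrm H}|)$, formed in any one view.

Choose a finite set $T_k$ of positive definite matrices spanning $E_k$, and put $\psi_k(X)=\sum_{\tau\in T_k}\operatorname{tr}(\tau^{\otimes t}X)$. In every view, $\psi_k(X)=\operatorname{tr}PX$ with $P\succ0$. This is clear in the standard view. In a pair view, $P=\sum_\tau w_\tau w_\tau^{\mathrm T}\otimes\tau^{\otimes(t-2)}$, where the real coordinate vectors $w_\tau$ of the matrices $\tau$ span.

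Among the maximizers of $|\Lambda^{\otimes t}|$, choose one that maximizes $\prod_k|\psi_k(X_k)|$. This product is positive, since some maximizer is positive semidefinite. Adjust the phases so that every $\psi_k(X_k)>0$. In each view,
$$\prod_k\psi_k(X_k)^2\le\prod_k\psi_k(|X_k|)\,\prod_k\psi_k(|X_k^{\mathrm H}|)\le\prod_k\psi_k(X_k)^2.$$
Equality therefore holds in (12) for each $k$, and $X_k\succeq0$ in every view. The standard view shows that the blocks $X_{\alpha\beta}$ are Hermitian. The pair view then gives $X_{\beta\alpha}=X_{\alpha\beta}^{\mathrm H}=X_{\alpha\beta}$. Thus $X_k$ is invariant under every transposition of positions, and lies in the symmetric subspace of $E_k^{\otimes t}$.

That subspace has dimension $m_k\le(t+1)^{n_k^2}$. Its projector is $m_k\int z^{\otimes t}(z^{\otimes t})^{\mathrm H}dz$, with $z$ uniform on the unit sphere of $E_k$. Hence $X_k=m_k\int c_k(z)z^{\otimes t}dz$ with $|c_k|\le1$, and
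$$v(\Lambda^{\otimes t})\le(t+1)^{\sum_kn_k^2}\,v(\Lambda)^t.$$
Apply this with $ts$ in place of $t$, use $v(\Lambda^{\otimes t})^s\le v(\Lambda^{\otimes ts})$, and let $s\to\infty$. We get $v(\Lambda^{\otimes t})\le v(\Lambda)^t$. The reverse inequality follows by taking tensor powers of a maximizer. □

**Proof of Lemma 2.3.** The first inequality is the Cauchy–Schwarz inequality for a positive semidefinite Hermitian form. The second holds because $\|A\|^2\|y\|^2-\|Ay\|^2$ is a sum of squared moduli. For the third, split the product into halves, apply the first inequality, and use induction on $D$ with the polynomials $|p_i|^2$. The moment matrix of $\tilde{\mathsf E}\otimes\tilde{\mathsf E}$ is a Kronecker product of positive semidefinite matrices, so the same arguments apply to it. □

**Proof of Lemma 4.2.** Write $\mathcal F$ in eigenbases of optimal positive semidefinite matrices. By (1),
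$$\gamma(L)^2=\sum\mu^1_{i_1}\cdots\mu^d_{i_d}\,|\mathcal F_{i_1\cdots i_d}|^2$$
for nonnegative unit vectors $\mu^k$. The sum of $|\mathcal F_{i_1\cdots i_d}|^2$ over any single index is at most $v(L)^2$. We use Schur's test: a nonnegative matrix with row sums at most $p$ and column sums at most $p'$ has norm at most $\sqrt{pp'}$.

(1) For fixed $i_1,\dots,i_{d-2}$, Schur's test bounds the weighted sum over the last two indices by $v(L)^2$. Now use $\sum_i\mu^k_i\le\sqrt{n_k}$ for $k\le d-2$.

(2) Regard $|\mathcal F_{i_1\cdots i_d}|^2$ as a matrix with row index $i_1$. Its row sums are at most $\phi(L)^2$, and its column sums are at most $v(L)^2$.

(3) In the original basis, let $X_{k,i}$ be the $i$-th row of a unit matrix $X_k$. Then
$$|(L\otimes\overline L)(X_1,\dots,X_d)|\le v(L)\sum\mathcal F_{i_1\cdots i_d}\prod_k\|X_{k,i_k}\|\le v(L)^2.$$

(4) Put $w=v(C_S)$, so that $w\le v(L)\le\gamma(L)$. By Hölder's inequality, $\gamma(L)^2$ is at most the maximum of $\sum_{i,j}|a_i^{\mathrm H}Xa_j|^{2d}$ over $\|X\|_F=1$. This sum is at most $w\sum_j\|Xa_j\|^{2d}$. Write $X^{\mathrm H}X=\sum_lp_lu_lu_l^{\mathrm H}$ with unit vectors $u_l$, $p_l\ge0$ and $\sum_lp_l=1$. By convexity,
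$$\sum_j\|Xa_j\|^{2d}\le\sum_lp_l\sum_j|a_j^{\mathrm H}u_l|^{2d}\le w.$$
Hence $\gamma(L)\le w$. □

**Proof of Lemma 5.1.** Let $X\succeq0$ be $n\times n$ with $\|X\|_F=1$. Round each eigenvalue up to the least power of two (with integer exponent) that is at least both that eigenvalue and $n^{-1/2}$. Then $X$ is dominated by a sum of $O(\log2n)$ matrices $Y=\mu P$, where $P$ is a projector, $\mu\le1$, and $\mu^2\operatorname{tr}P\le8$.

For each such $Y$, group the coordinates according to the least power of two $\nu\ge\max\{Y_{ii},1/n\}$. There are $O(\log2n)$ groups $I$, and each satisfies
$$\nu|I|\le2(\operatorname{tr}Y+1)\le18/\mu.$$
The matrix $Y$ is dominated by the number of groups times its block diagonal part. Consequently $X\preceq O(\log2n)\sum Z$, with $O(\log^22n)$ terms. Each $Z\succeq0$ is supported on a coordinate set $I$ and satisfies
$$\|Z\|\cdot|I|\cdot\max_iZ_{ii}\le18.\tag{13}$$

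By (1), $\Lambda=L\otimes\overline L$ is monotone on positive semidefinite arguments. Hence
$$\gamma(L)^2\le O(\log^{3d}(2N))\,\Lambda(Z_1,\dots,Z_d)$$
for some matrices $Z_k$ satisfying (13). Since the entries of $\mathcal F$ have modulus at most $1$,
$$\Lambda(Z_1,\dots,Z_d)\le\prod_k\|Z_k\|\,|I_k|.$$
On the other hand, let $g^k$ be independent complex Gaussian vectors with covariances $Z_k$. Then
$$\Lambda(Z_1,\dots,Z_d)=\mathsf E|L(g^1,\dots,g^d)|^2\le v(L_\infty)^2\prod_k\mathsf E\|g^k\|_\infty^2\le O(\log^d(2N))\,v(L_\infty)^2\prod_k\max_i(Z_k)_{ii}.$$
Multiplying the last two bounds and using (13) gives $\Lambda(Z_1,\dots,Z_d)\le O(\log^{d/2}(2N))\,v(L_\infty)$. This proves the lemma. □
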